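\documentclass[11pt,reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm,algorithm,algpseudocode}
\usepackage[margin=2cm]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\sH}{\mathsf{H}}
\newcommand{\sQ}{\mathsf{Q}}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Ent}{Ent}

\begin{document}

\title[Unbiased noise-free sampling beyond Gaussian targets]{Unbiased noise-free sampling beyond Gaussian targets with a directional proximal kernel}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Han, Osher and Li proved that their noise-free sampler TT-BRWP is unbiased and converges linearly when the target and the initial law are Gaussians with commuting and comparable covariances. We obtain these conclusions for every target that has a bounded Hessian and satisfies a log-Sobolev inequality. Our sampler keeps the three stages of TT-BRWP: a density estimate, a softmax kernel formula, and an explicit score step. It differs in using a one-sided exponential kernel along one direction at a time, with a step that shrinks where the potential is steep. Every step decreases the relative entropy, and no regularity of the iterates is assumed. Counting $d$ directional steps as one iteration, the mixing time is $\mathcal O(\kappa\log((d+\kappa)/\varepsilon))$ from any initial law with R\'enyi divergence $\mathcal O(d)$, where $\kappa$ is the condition number. Linear convergence also holds under a Poincar\'e inequality. Like the Gaussian theorem, these results concern the limit of infinitely many particles with exact integration.
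\end{abstract}
\maketitle

\section{Introduction}
Drawing samples from a density $\rho^*\propto e^{-V}$ on $\R^d$ is a basic task in Bayesian inverse problems, statistical physics and generative modeling. The usual approach discretizes the Langevin diffusion. At a fixed step size, the unadjusted Langevin algorithm converges linearly, but to a law different from the target \cite{VW}.

Score-based particle methods replace the Brownian motion by the gradient of the logarithm of an estimated density, an idea that goes back to the diffusion velocity method \cite{DM}. The estimate matters even with infinitely many particles, because explicit steps with the exact score can destroy the regularity of the density \cite{XL}. The backward regularized Wasserstein proximal scheme (BRWP) \cite{TOL1} takes its score from the kernel formula of \cite{LLO}. This scheme and its preconditioned and accelerated versions \cite{TOL2,TOL3} are biased already for Gaussians.

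Han, Osher and Li \cite{HOL} removed the Gaussian bias with a corrected density estimate, evaluated by tensor trains (TT-BRWP). Their main result \cite[Theorem 4.3]{HOL} bounds the total variation error after $k$ iterations by $C\sqrt d(1-\delta)^k$. It requires a Gaussian target, a Gaussian initial law, commuting covariances, and initial standard deviations within $50\%$ of the true ones. They leave non-Gaussian targets open. Their later work \cite{HOL2} treats BRWP for strongly log-concave targets. It assumes uniform bounds along the iteration, and gives decay of the Kullback--Leibler (KL) divergence up to an error $\mathcal O(h^2)$, where $h$ is the step size.

Exact convergence for general targets is known for methods of other kinds. The JKO and forward--backward schemes \cite{JKO,SKL} solve a nonlinear variational problem over measures at each step. The proximal sampler \cite{LST,CCSW}, the Gibbs sampler and hit-and-run \cite{ALZ} resample each particle from a conditional law. We know of no earlier proof for an explicit kernel score step of BRWP type.

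In this paper we give such a proof for a modified scheme. Some modification is needed, as Section \ref{sec:problem} explains. The result has three features. First, the target is an exact equilibrium for every admissible parameter $T$. Second, the particle map is invertible and decreases the KL divergence for any input density, however rough. Third, under a log-Sobolev inequality our main result, Theorem \ref{thm:main}, gives
\[
\E\, d_{TV}(\Pi_k,\Pi^*)\le C\sqrt{d+\kappa}\;e^{-\delta k},\qquad \delta=c/\kappa,
\]
from any initial law with R\'enyi divergence $\mathcal O(d)$. Neither convexity nor Gaussianity is assumed. The expectation is over a sequence of directions that is shared by all particles and can be drawn in advance. Given this sequence, the motion is deterministic.

Section \ref{sec:problem} recalls TT-BRWP and fixes the assumptions. Section \ref{sec:review} reviews two known inequalities. Section \ref{sec:alg} presents and analyzes the algorithm, and Section \ref{sec:ex} applies the results to several families of targets.

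\section{Problem Statement and Score-Based Sampling}\label{sec:problem}
We absorb the inverse temperature into $V$, so that the target $\Pi^*$ has density $\rho^*=e^{-V}/Z$. One iteration of TT-BRWP forms a kernel density estimate $\hat\rho$ of the current law, computes
\begin{equation}\label{eq:oldkernel}
\rho_T(x)=\int_{\R^d}\frac{\exp\big(-V(x)/2-|x-y|^2/(4T)\big)}{\int_{\R^d}\exp\big(-V(x')/2-|x'-y|^2/(4T)\big)dx'}\,\hat\rho(y)\,dy,
\end{equation}
and moves each particle by the semi-backward Euler step
\begin{equation}\label{eq:oldstep}
X\leftarrow X-h\big(\nabla V(X)+\nabla\log\rho_T(X)\big).
\end{equation}
The velocity in \eqref{eq:oldstep} vanishes identically only if $\rho_T=\rho^*$. By \eqref{eq:oldkernel}, $e^{-V/2}$ is then the Gaussian convolution of a positive measure, so $V$ is real analytic. For a general smooth potential, therefore, no choice of $\hat\rho$ keeps the target at rest. We will change the kernel.

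Throughout the paper we assume
\begin{equation}\label{eq:ass}
V\in C^2(\R^d),\qquad -LI\preceq\nabla^2V\preceq LI,\qquad 0<T\le \frac1{100L}.
\end{equation}
For $0<\alpha\le L$, we consider the Poincar\'e and log-Sobolev inequalities
\[
\text{(PI)}\quad \Var_{\rho^*}(u)\le\frac1\alpha\int|\nabla u|^2\rho^*,\qquad\qquad
\text{(LSI)}\quad \Ent_{\rho^*}(u^2)\le\frac2\alpha\int|\nabla u|^2\rho^*,
\]
and we write $\kappa=L/\alpha$. The bound $\nabla^2V\succeq\alpha I$ implies (LSI), and (LSI) implies (PI).

For a probability density $\rho=f\rho^*$, let $\psi(t)=t\log t-t+1$ and
\[
\D_1(\rho)=\int\psi(f)\rho^*,\qquad \D_p(\rho)=\frac{1}{p-1}\Big(\int f^p\rho^*-1\Big)\quad(1<p\le2).
\]
Thus $\D_1$ is the KL divergence and $\D_2$ is the $\chi^2$ divergence. As in \cite{HOL}, $d_{TV}$ is the $L^1$ distance between densities. The inequalities of Pinsker and Jensen give
\begin{equation}\label{eq:pinsker}
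\tfrac12 d_{TV}(\rho,\rho^*)^2\le\D_1(\rho)\le\frac{\log\big(1+(p-1)\D_p(\rho)\big)}{p-1}\le\D_p(\rho).
\end{equation}
The third expression is the R\'enyi divergence of order $p$. Below, $C$ denotes absolute constants, and $c_p,C_p$ denote positive constants depending only on $p$.

\section{Review on Entropy and Variance Factorization}\label{sec:review}
Two known results will reduce our analysis to estimates on lines. The first is a strong data processing inequality. Let $\gamma_\sigma$ be the centered Gaussian density with covariance $\sigma^2I$.

\begin{theorem}[\cite{CCSW,KO}]\label{thm:sdpi}
Under (LSI), every probability density $\rho$ satisfies
\[
\mathrm{KL}(\rho*\gamma_\sigma\,\|\,\rho^**\gamma_\sigma)\le(1+\alpha\sigma^2)^{-1}\,\mathrm{KL}(\rho\,\|\,\rho^*).
\]
Under (PI), the same inequality holds for the $\chi^2$ divergence.
\end{theorem}

\begin{theorem}[\cite{ALZ}]\label{thm:alz}
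Let $\nu\propto e^{-\Phi}$ be a probability measure on $\R^j$ with $a_1I\preceq\nabla^2\Phi\preceq a_2I$, where $a_1>0$. Every $f\ge0$ of finite entropy satisfies
\[
\Ent_\nu(f)\le\frac{a_2}{a_1}\sum_{i=1}^j\E_\nu\Ent_{\nu(\cdot|x_{-i})}(f).
\]
\end{theorem}

Taking $f=1+tu$ with $u$ bounded and $t\to0$, and then approximating in $L^2(\nu)$, gives the same inequality for variances.

We combine the two results by Gaussian localization, in the spirit of \cite{CE}. Fix $\rho=f\rho^*$ with $\D_1(\rho)<\infty$, and a nonnegative $u\in L^2(\rho^*)$. For a subspace $S\subset\R^d$, let $\xi_S$ be a standard Gaussian vector in $S$. For $y\in\R^d$, define
\[
\sH_S(y)=\inf_{c>0}\E\big[\big(c\,\psi(f/c)\rho^*\big)(y+\sigma\xi_S)\big],\qquad
\sQ_S(y)=\inf_{c\in\R}\E\big[\big((u-c)^2\rho^*\big)(y+\sigma\xi_S)\big].
\]
We write $\sH_\theta$ and $\sQ_\theta$ when $S$ is spanned by a unit vector $\theta$.

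\begin{lemma}\label{lem:factor}
Let $\sigma^2\le1/(2L)$, let $e_1,\dots,e_j$ be an orthonormal basis of $S$, and let $S_i=S\cap e_i^\perp$. For almost every $y$,
\begin{equation}\label{eq:sandwich}
\E\,\sH_{e_1}(y+\sigma\xi_{S_1})\le\sH_S(y)\le3\sum_{i=1}^j\E\,\sH_{e_i}(y+\sigma\xi_{S_i}).
\end{equation}
For any orthonormal basis of $\R^d$ we have, under (LSI) and (PI) respectively,
\begin{equation}\label{eq:factor}
\D_1(\rho)\le\frac5{\alpha\sigma^2}\sum_{i=1}^d\int\sH_{e_i}(y)\,dy,\qquad
\Var_{\rho^*}(u)\le\frac5{\alpha\sigma^2}\sum_{i=1}^d\int\sQ_{e_i}(y)\,dy.
\end{equation}
\end{lemma}
\begin{proof}
The left inequality in \eqref{eq:sandwich} follows by letting $c$ depend on $\xi_{S_1}$. Up to a normalizing factor, $\sH_S(y)$ is the entropy of $f$ under the probability measure on $y+S$ with potential $V(x)+|x-y|^2/(2\sigma^2)$. The Hessian of this potential lies between $1/(2\sigma^2)$ and $3/(2\sigma^2)$, so Theorem \ref{thm:alz} gives the right inequality.

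By the chain rule, Theorem \ref{thm:sdpi}, and $\alpha\sigma^2\le1/2$,
\[
\int\sH_{\R^d}(y)\,dy=\D_1(\rho)-\mathrm{KL}(\rho*\gamma_\sigma\,\|\,\rho^**\gamma_\sigma)\ge\tfrac23\alpha\sigma^2\,\D_1(\rho).
\]
Integrating \eqref{eq:sandwich} with $S=\R^d$ proves the first part of \eqref{eq:factor}. The second part follows in the same way from the law of total variance and the variance forms of the two theorems.
\end{proof}

\section{Directional Noise-free Sampling Algorithm (D-BRWP)}\label{sec:alg}
Fix a unit vector $\theta$. The algorithm acts separately on each line parallel to $\theta$. We identify such a line with $\R$, restrict all functions to it, and write a prime for $\partial_\theta$. Define
\begin{equation}\label{eq:params}
\ell=\big(T^{-1}+100\,V'^2\big)^{-1/2},\qquad \mu=1-\ell'+\ell V',\qquad \lambda=\frac\mu\ell,\qquad h=\frac{\ell^2}{2\mu}.
\end{equation}
Since $(1/\ell)'=100\,\ell V'V''$, assumption \eqref{eq:ass} gives
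\begin{equation}\label{eq:bounds}
\ell^2\le T,\qquad|\ell V'|\le\tfrac1{10},\qquad|(1/\ell)'|\le10L,\qquad|\ell'|\le\tfrac1{10},\qquad\tfrac45\le\mu\le\tfrac65.
\end{equation}
At each point $h\sim T/2$ as $T\to0$. Reducing the step where $V'$ is large is a form of taming \cite{HJK}.

In place of the Gaussian kernel we use
\[
K(x,y)=\lambda(y)\exp\Big(-\int_x^y\lambda\Big)\mathbf 1_{x<y},
\]
which is a probability density in $y$. The density estimate and the kernel formula are
\begin{equation}\label{eq:newkernel}
\hat\rho(y)=\int_\R K(x,y)\rho(x)\,dx,\qquad
\rho_T(x)=\int_\R\frac{e^{-V(x)}K(x,y)}{\int_\R e^{-V(x')}K(x',y)\,dx'}\,\hat\rho(y)\,dy.
\end{equation}
Using the same kernel in both stages, with $V$ in place of $V/2$, is the device that makes the proximal sampler \cite{LST} unbiased. We use it only to compute a score.

\begin{algorithm}[H]
\caption{Directional BRWP sampling algorithm (D-BRWP)}\label{alg}
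\begin{algorithmic}[1]
\State \textbf{Input}: $X_0$ with density $\rho_0$, a parameter $T$, and unit vectors $\theta_0,\theta_1,\dots$
\For{$n=0,1,2,\dots$}
\State \textbf{Compute} $\hat\rho$ and $\rho_T$ by \eqref{eq:newkernel} along $\theta_n$, where $\rho=\rho_n$ is the density of $X_n$.
\State \textbf{Move} $X_{n+1}=X_n-h(X_n)\big(\partial_{\theta_n}V(X_n)+\partial_{\theta_n}\log\rho_T(X_n)\big)\theta_n$.
\EndFor
\State \textbf{Output}: $X_{kd}$ for $k\in\mathbb N$.
\end{algorithmic}
\end{algorithm}

An \emph{iteration} consists of $d$ steps, so it uses $d$ scalar components of a score, as \eqref{eq:oldstep} does. We write $\Pi_k$ for the law of $X_{kd}$. When the directions are random, $\rho_n$ and $\Pi_k$ always denote laws \emph{conditional on the directions}, and we set
\[
t_{\rm mix}(\varepsilon,\Pi_0)=\min\{k:\E\,d_{TV}(\Pi_k,\Pi^*)\le\varepsilon\},\qquad 0<\varepsilon\le1/2.
\]

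\subsection{Analysis of One Step of D-BRWP}
Let $\rho=f\rho^*$ be any probability density. It has finite mass on almost every line parallel to $\theta$. Lines of zero mass carry no particles and contribute zero to the estimates below. On the other lines, let $F$ be the map in line 4 of Algorithm \ref{alg}, and put
\[
g=\frac{\rho_T}{\rho^*},\qquad r=\frac fg,\qquad z=\frac{g'}{\lambda g},\qquad b=\frac{\ell V'z}2.
\]

\begin{lemma}\label{lem:structure}
The function $g$ is positive and $C^1$, and $|z|\le5/4$. The map $F(x)=x-\ell(x)z(x)/2$ is a locally absolutely continuous, increasing bijection of the line. For $p\in[1,2]$, almost everywhere,
\begin{gather}
F'=\frac{1+r}2+\frac{\mu z^2}2-b\ge0.49,\label{eq:Fprime}\\
(\rho^*g^p\ell z)'=\rho^*g^p\big(1-r+(p-1)\mu z^2\big).\label{eq:null}
\end{gather}
If $\rho=\rho^*$, then $F$ is the identity.
\end{lemma}
\begin{proof}
Since $\lambda=1/\ell-(\log(\ell e^{-V}))'$, we have
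\begin{equation}\label{eq:balance}
e^{-V(x)}K(x,y)=\mu(y)e^{-V(y)}K^*(y,x),\qquad K^*(y,x):=\frac1{\ell(x)}\exp\Big(-\int_x^y\frac1\ell\Big)\mathbf 1_{x<y}.
\end{equation}
Here $K^*$ is a probability density in $x$. Hence the denominator in \eqref{eq:newkernel} equals $\mu(y)e^{-V(y)}$, and
\begin{equation}\label{eq:mg}
m(y):=\frac{\hat\rho(y)}{\mu(y)\rho^*(y)}=\int K^*(y,x)f(x)\,dx,\qquad g(x)=\int K(x,y)m(y)\,dy.
\end{equation}
In particular, $f=1$ gives $g=1$, and $F$ is then the identity.

Both stages of \eqref{eq:newkernel} conserve mass. So $m$ and $g$ are finite almost everywhere, and by the exponential form of the kernels they are finite everywhere. Also $m(y)>0$ for large $y$, so $g>0$. Differentiating \eqref{eq:mg} gives
\begin{equation}\label{eq:odes}
\ell m'=f-m,\qquad g'=\lambda(g-m).
\end{equation}
Thus $z=1-m/g\le1$, and $F=x-h\lambda z=x-\ell z/2$. For $y>x$ we have
\[
m(y)\ge m(x)e^{-\int_x^y1/\ell}\ge m(x)e^{-\frac54\int_x^y\lambda}.
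\]
Hence $g\ge\frac49m$ and $z\ge-5/4$.

From \eqref{eq:odes}, $\ell z'=1-r-z+\mu z(1-z)$. By the definition of $\mu$,
\[
(\ell z)'=1-r+\ell V'z-\mu z^2.
\]
This yields the identities in \eqref{eq:Fprime} and \eqref{eq:null}. Finally, $\mu z^2/2-b\ge\frac25z^2-\frac1{20}|z|\ge-\frac1{640}$.
\end{proof}

For $p=1$, \eqref{eq:null} reads $\rho_T-\rho=\big(2h(\rho_T'+V'\rho_T)\big)'$. So $\rho_T$ is exactly a backward Euler step for a Fokker--Planck equation along $\theta$. This explains why \eqref{eq:Fprime} contains no derivative of $\rho$.

The following technical lemma bounds the Jacobian of $F$ relative to the target,
\[
J=F'\,\frac{\rho^*\circ F}{\rho^*}.
\]

\begin{lemma}\label{lem:tech}
For $p\in[1,2]$, almost everywhere, $J\ge1/3$ and
\begin{align}
r^p\Big(1-\frac1J\Big)-\frac{r-1}2&\ge\frac{(r^{p/2}-1)^2}{16}+\frac{z^2}{60},\label{eq:pt1}\\
r\log J-\frac{r-1}2&\ge\frac{\psi(r)+z^2}{200}.\label{eq:pt2}
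\end{align}
\end{lemma}
\begin{proof}
Taylor's formula and $L\ell^2\le1/100$ give $V(F)-V\le-b+z^2/800$. We use $|b|\le|z|/20$, $|z|\le5/4$, and $e^t\le1+t+t^2$ for $|t|\le1$ to obtain $e^{V(F)-V}\le1-b+z^2/200$. Put $a=z^2/100-2b$ and $q=3z^2/4$. Then \eqref{eq:Fprime} gives
\begin{equation}\label{eq:J}
J\ge\frac{1+r+q+a}{2+a},\qquad|a|\le\frac{|z|}8\le\frac5{32},\qquad48a^2\le q.
\end{equation}
It follows that $-\frac1{192}\le q+a\le\frac43$, that $J\ge1/3$, and that $|(r-1)a|\le q+(r-1)^2/192$. With $w=(r-1)/(r+1)$, we get
\[
1-\frac1J\ge w+\frac{2q-(r-1)a}{(1+r)(1+r+q+a)}\ge w-\frac{w^2}{191}+\frac{3z^2}{10(1+r)^2}.
\]
Let $\Lambda=w^2\max(1,r^p)$. For $r\ge1$ we have $r^p-\frac{r+1}2\ge r^{p-1}\frac{r-1}2\ge r^pw/2$. For $r\le1$ we have $\frac{r+1}2-r^p\ge\frac{1-r}2\ge|w|/2$. In both cases
\[
r^pw-\frac{r-1}2=w\Big(r^p-\frac{r+1}2\Big)\ge\frac\Lambda2.
\]
The left side of \eqref{eq:pt1} is therefore at least
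\[
0.49\,\Lambda+\frac{3z^2r^p}{10(1+r)^2}.
\]
If $r\in[1/2,2]$, the second term is at least $z^2/30$. Otherwise $\Lambda\ge1/9$, so $0.24\,\Lambda\ge z^2/60$. In either case the sum is at least $\Lambda/4+z^2/60$. Since $(r^{p/2}-1)^2\le4\Lambda$, this proves \eqref{eq:pt1}.

Let $\Gamma$ be the left side of \eqref{eq:pt2}. Since $\log J\ge1-1/J$, \eqref{eq:pt1} gives $z^2\le60\Gamma$ and $(\sqrt r-1)^2\le16\Gamma$. For $r\le9$, the bound $\log r\le2(\sqrt r-1)$ yields
\[
\psi(r)\le(2\sqrt r+1)(\sqrt r-1)^2\le112\,\Gamma.
\]
For $r\ge9$, \eqref{eq:J} gives $\log J\ge\log r-1$, so $\Gamma\ge r(\log r-\frac32)+\frac12\ge\psi(r)/2$. This proves \eqref{eq:pt2}.
\end{proof}

Let $\rho^+$ be the density after one step along $\theta$, and let $\Delta^p_\theta=\D_p(\rho)-\D_p(\rho^+)$.

\begin{lemma}\label{lem:diss}
If $p\in[1,2]$ and $\D_p(\rho)<\infty$, then
\[
\Delta_\theta^p\ge\frac1{60}\int_{\R^d}\big[(f^{p/2}-g^{p/2})^2+z^2g^p\big]\rho^*,\qquad
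\Delta_\theta^1\ge\frac1{200}\int_{\R^d}\big[\psi(r)+z^2\big]\rho_T.
\]
In particular, $\D_p(\rho_n)$ is nonincreasing for every sequence of directions.
\end{lemma}
\begin{proof}
By Lemma \ref{lem:structure}, we may change variables on each line. The new law has a density $\rho^+=f^+\rho^*$ with $f^+\circ F=f/J$. Therefore
\[
\Delta_\theta^p=\int_{\R^d}\rho^*g^p\,r^p\Big(\int_1^Jt^{-p}dt\Big).
\]
The inner integral is at least $1-1/J$, and equals $\log J$ when $p=1$. By Lemma \ref{lem:tech}, it remains to show that $\int\rho^*g^p(r-1)\ge0$ on almost every line.

Jensen's inequality and \eqref{eq:balance} give $\int g^p\rho^*\le\int m^p\mu\rho^*\le\int f^p\rho^*$. By H\"older's inequality, $\rho^*g^pr=\rho^*g^{p-1}f$ is also integrable. Thus $\rho^*g^p\ell z$ and its derivative \eqref{eq:null} are integrable, and the derivative has integral zero. Hence $\int\rho^*g^p(r-1)=(p-1)\int\rho^*g^p\mu z^2\ge0$.
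\end{proof}

\subsection{Analysis of D-BRWP under a Poincar\'e Inequality}
We consider three rules for the directions:
\begin{itemize}
\item[(i)] they are independent and uniform on the unit sphere;
\item[(ii)] they are independent and uniform on a fixed orthonormal basis;
\item[(iii)] $\theta_n$ is a vector of a fixed orthonormal basis that maximizes $\Delta^p_\theta$.
\end{itemize}
Rule (iii) is deterministic.

\begin{theorem}\label{thm:PI}
Assume \eqref{eq:ass} and (PI), and use any of the three rules. For $p\in(1,2]$ and every initial density with $\D_p(\rho_0)<\infty$,
\[
\E\,\D_p(\rho_n)\le\Big(1-\frac{\delta_0}d\Big)^n\D_p(\rho_0),\qquad\delta_0=10^{-5}(p-1)\alpha T.
\]
For $p=1$ and $\D_1(\rho_0)<\infty$, we have $d_{TV}(\rho_n,\rho^*)\to0$ almost surely.
\end{theorem}
\begin{proof}
Take $u=f^{p/2}$ and $\sigma^2=50T\le1/(2L)$ in Section \ref{sec:review}. Fix $\theta$, a line parallel to it, and a point $y$ on this line. Let $v=g^{p/2}$ and $\Phi(x)=V(x)+(x-y)^2/(2\sigma^2)$, and let $x_0$ be the minimizer of $\Phi$. Define $B(x)=e^{\Phi(x)}\int_x^\infty e^{-\Phi}$ for $x\ge x_0$, and symmetrically for $x<x_0$.

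Integration by parts gives
\[
\int_{x_0}^R(v-v(x_0))^2e^{-\Phi}\le2\int_{x_0}^R(v-v(x_0))\,v'Be^{-\Phi},
\]
because the boundary term is nonpositive. Apply Cauchy--Schwarz, let $R\to\infty$, and argue likewise to the left of $x_0$. This gives the Hardy inequality
\begin{equation}\label{eq:hardy}
\int_\R(v-v(x_0))^2e^{-\Phi}\le4\int_\R B^2v'^2e^{-\Phi}.
\end{equation}
Since $\Phi''\ge1/(2\sigma^2)$,
\[
B\le\int_0^\infty e^{-|\Phi'|t-t^2/(4\sigma^2)}dt\le\min(1/|\Phi'|,\,2\sigma).
\]
Hence $|V'|B\le1+2|x-y|/\sigma$. Averaging over $y\sim\mathcal N(x,\sigma^2)$ with $x$ fixed, we find
\[
\ell^{-2}\,\E_yB^2=(T^{-1}+100V'^2)\,\E_yB^2\le200+900.
\]
Moreover, $|\ell v'|=\frac p2\mu|z|v\le\frac65|z|v$. Now choose $c=v(x_0)$ in $\sQ_\theta(y)$, apply \eqref{eq:hardy}, and integrate over $y\in\R^d$. By Lemma \ref{lem:diss},
\[
\int\sQ_\theta\le2\int(u-v)^2\rho^*+8800\int\ell^2v'^2\rho^*\le12672\int\big[(u-v)^2+z^2g^p\big]\rho^*\le10^6\,\Delta^p_\theta.
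\]
So \eqref{eq:factor} gives, for every orthonormal basis,
\[
\frac1d\sum_{i=1}^d\Delta^p_{e_i}\ge\frac{\alpha T}{10^5d}\Var_{\rho^*}(f^{p/2}).
\]
The right side is thus a lower bound for the expected decrease under each rule. For rule (i), average over a uniformly random basis.

For $p>1$, $\int f^{p/2}\rho^*\le1$ implies $\Var_{\rho^*}(f^{p/2})\ge(p-1)\D_p(\rho)$, and the first claim follows. For $p=1$, Cauchy--Schwarz gives $\Var_{\rho^*}(\sqrt f)\ge d_{TV}(\rho,\rho^*)^2/4$. Hence $\sum_n\E\,d_{TV}(\rho_n,\rho^*)^2<\infty$.
\end{proof}

\subsection{Analysis of D-BRWP under a Log-Sobolev Inequality}
The initial value $\D_p(\rho_0)$ is typically exponential in $d$. A mixing time of order $\log d$ therefore requires a contraction of the KL divergence itself. The difficulty is that the step is short wherever $|\partial_\theta V|$ is large. We first show that a step dissipates the local entropy $\sH_\theta$ wherever this derivative is moderate. We then show that, for a random direction, these points carry a fixed fraction of the local entropy. In this subsection, $\xi$ is a scalar standard Gaussian.

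\begin{lemma}\label{lem:good}
If $\sigma^2\le T$ and $\D_1(\rho)<\infty$, then
\[
\int_{\{10\sigma|\partial_\theta V(y)|\le1\}}\sH_\theta(y)\,dy\le C\Delta^1_\theta.
\]
\end{lemma}
\begin{proof}
Let $y$ be in the domain of integration, and work on the line through $y$. Put $x=y+\sigma\xi$, $c=g(y)$ and $\zeta=\log(g(y)/g(x))$. At the point $x$,
\[
c\,\psi(f/c)\rho^*=\rho_T\big[\psi(r)+e^\zeta-1-\zeta-(r-1)\zeta\big]\le\rho_T\big[2\psi(r)+\zeta^2e^{|\zeta|}\big].
\]
Here we used Young's inequality $-(r-1)\zeta\le\psi(r)+e^{-\zeta}-1+\zeta$.

We have $\sigma/\ell(y)\le\sqrt2$. By \eqref{eq:bounds}, $\sigma/\ell\le\sqrt2+|\xi|/10$ between $y$ and $x$. Lemma \ref{lem:structure} also gives
\begin{equation}\label{eq:loglip}
\ell\,|(\log g)'|\le\tfrac65|z|\le1.5,\qquad\ell\,|(\log\rho_T)'|\le1.6.
\end{equation}
Set $\omega=|\xi|(\sqrt2+|\xi|/10)$ and $y_t=y+t\sigma\xi$ for $t\in[0,1]$. Then
\[
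|\zeta|\le1.5\,\omega,\qquad\zeta^2\le2\omega^2\int_0^1z(y_t)^2dt,\qquad\rho_T(x)\le e^{1.6\omega}\rho_T(y_t).
\]
Consequently,
\[
\sH_\theta(y)\le2\,\E\big[(\psi(r)\rho_T)(y_1)\big]+2\,\E\Big[\omega^2e^{3.1\omega}\int_0^1(z^2\rho_T)(y_t)\,dt\Big].
\]
We have $\E[\omega^2e^{3.1\omega}]<\infty$, because $0.31<1/2$. Integrate the right side over all $y\in\R^d$ and apply Lemma \ref{lem:diss}.
\end{proof}

Let $\theta$ be uniform on the sphere. Define a measure on pairs $(y,\theta)$ by
\[
\cM(\varphi)=\E_\theta\int\varphi(y,\theta)\,\sH_\theta(y)\,dy.
\]
Taking $c=1$ shows that $\cM(1)\le\D_1(\rho)$. The weight $\sH_\theta(y)$ could conceivably favor directions aligned with $\nabla V(y)$. The next lemma rules this out by a rotation through $45^\circ$ in a random plane.

\begin{lemma}\label{lem:moment}
If $\sigma^2\le1/(2L)$ and $\D_1(\rho)<\infty$, then
\[
\cM\big((\partial_\theta V)^8\big)\le C\big[d^{-4}\cM(|\nabla V|^8)+L^4\cM(1)\big].
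\]
\end{lemma}
\begin{proof}
We may assume that $d\ge2$ and that the right side is finite. The left side is then finite as well. Write $\|\cdot\|$ for the norm of $L^8(\cM)$. Let $(\theta,\tilde\theta)$ be a uniformly random orthonormal pair with span $S$, and set
\[
I=\E\int(\partial_\theta V(y))^8\,\sH_S(y)\,dy.
\]
The left inequality of \eqref{eq:sandwich} and a translation in $y$ give
\[
I\ge\E\int\big(\partial_\theta V(y-\sigma\xi\tilde\theta)\big)^8\sH_\theta(y)\,dy.
\]
The translation changes $\nabla V$ by at most $L\sigma|\xi|\le\sqrt L|\xi|$, and $\E\xi^8\le2^8$. Minkowski's inequality therefore yields
\begin{equation}\label{eq:lower}
\|\partial_\theta V\|\le I^{1/8}+2\sqrt L\,\|1\|.
\end{equation}

Now let $\theta_\pm=(\theta\pm\tilde\theta)/\sqrt2$. This is again a uniformly random orthonormal pair spanning $S$, and $\theta=(\theta_++\theta_-)/\sqrt2$. The right inequality of \eqref{eq:sandwich} and the symmetry between $\theta_+$ and $\theta_-$ give
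\[
I\le6\,\E\int\Big(\frac{\theta_++\theta_-}{\sqrt2}\cdot\nabla V(y-\sigma\xi\theta_-)\Big)^8\sH_{\theta_+}(y)\,dy.
\]
Given $\theta_+$, the vector $\theta_-$ is uniform on the unit sphere of $\theta_+^\perp$. The conditional mean of $(\theta_-\cdot\nabla V(y))^8$ is thus at most $105|\nabla V(y)|^8/(d-1)^4$. Since $2(d-1)\ge d$, Minkowski's inequality gives
\[
I^{1/8}\le6^{1/8}\Big(\frac{\|\partial_\theta V\|}{\sqrt2}+\frac{2\,\big\||\nabla V|\big\|}{\sqrt d}+2\sqrt L\,\|1\|\Big).
\]
Insert this in \eqref{eq:lower}. Because $6^{1/8}/\sqrt2=(6/16)^{1/8}<1$, the first term can be absorbed into the left side.
\end{proof}

We can now prove the main result.

\begin{theorem}\label{thm:main}
Assume \eqref{eq:ass} and (LSI). Let $p\in(1,2]$ and $W\ge1$, and let $\rho_0$ be any density with $\D_p(\rho_0)\le e^{Wd}$. Run Algorithm \ref{alg} with independent directions uniform on the sphere. Then, for all $k\ge0$,
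\[
\E\,\mathrm{KL}(\Pi_k\,\|\,\Pi^*)\le\big(\mathrm{KL}(\Pi_0\,\|\,\Pi^*)+C_p\kappa\big)e^{-2\delta k},\qquad\delta=\frac{c_p\,\alpha T}W.
\]
Moreover,
\[
\E\,d_{TV}(\Pi_k,\Pi^*)\le C_p\sqrt{Wd+\kappa}\;e^{-\delta k},
\]
and for $T=1/(100L)$ the mixing time satisfies
\[
t_{\rm mix}(\varepsilon,\Pi_0)\le C_p\,\kappa W\log\frac{Wd+\kappa}\varepsilon.
\]
\end{theorem}
\begin{proof}
Fix a density $\rho=f\rho^*$ with $\D_p(\rho)<\infty$, and let $\sigma^2\le T$. Put $s=(1+p)/2$, let $s'$ be the conjugate exponent, and define
\[
\eta(\rho)=e^{-Wd}\,\D_p(\rho)^{1/s}.
\]
None of the constants below depends on $\sigma$.

\emph{Step 1: large gradients.} Let $X\sim\rho^*$. We recall the standard argument that $\nabla V(X)$ is sub-Gaussian. Integrating
\[
\rho^*(x-v)\ge\rho^*(x)\,e^{v\cdot\nabla V(x)-L|v|^2/2}
\]
over $x$ gives $\E e^{v\cdot\nabla V(X)}\le e^{L|v|^2/2}$. Averaging over $v\sim\mathcal N(0,I/(2L))$ gives $\E e^{|\nabla V(X)|^2/(4L)}\le2^{d/2}$. With $\xi$ independent of $X$, the variable $G=|\nabla V(X)|+\sqrt L|\xi|$ therefore satisfies $\E e^{G^2/(8L)}\le e^d$. For $R^2=16(1+s')LWd$, it follows that
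\[
\E\big[G^{8s'}\mathbf 1_{G>R}\big]\le C_pL^{4s'}\,\E\big[e^{G^2/(16L)}\mathbf 1_{G>R}\big]\le C_pL^{4s'}e^{-s'Wd}.
\]
Comparing both sides at $t=0$, $1$ and $\infty$ shows that $\psi(t)^s\le C_p(t^p-1-p(t-1))$ for $t\ge0$. Hence $\E\,\psi(f(X))^s\le C_p\D_p(\rho)$. Choose $c=1$ in $\sH_\theta$ and apply H\"older's inequality to obtain
\[
\cM\big(|\nabla V|^8\mathbf 1_{|\nabla V|>R}\big)\le\E\big[\psi(f(X))\,G^8\mathbf 1_{G>R}\big]\le C_pL^4\eta(\rho).
\]
Thus $\cM(|\nabla V|^8)\le R^8\cM(1)+C_pL^4\eta(\rho)$.

\emph{Step 2: one-step contraction.} Markov's inequality, Lemma \ref{lem:moment} and Step 1 give
\[
\cM\big(\mathbf 1_{10\sigma|\partial_\theta V|>1}\big)\le C_p(L\sigma^2)^4\big[W^4\cM(1)+d^{-4}\eta(\rho)\big].
\]
Choose $\sigma^2=c_pT/W$, with $c_p\le1$ so small that the coefficient of $\cM(1)$ is at most $1/2$. Lemma \ref{lem:good} controls the complementary set, so
\[
\cM(1)\le C\,\E_\theta\Delta_\theta^1+C_p\frac{L\sigma^2}d\,\eta(\rho).
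\]
Averaging \eqref{eq:factor} over a uniformly random basis gives $\D_1(\rho)\le5d\,\cM(1)/(\alpha\sigma^2)$. With $\tau=\alpha\sigma^2/(5C)$, we conclude that
\begin{equation}\label{eq:onestep}
\E_\theta\Delta^1_\theta\ge\frac\tau d\big(\D_1(\rho)-C_p\kappa\,\eta(\rho)\big).
\end{equation}

\emph{Step 3: iteration.} By Lemma \ref{lem:diss}, every $\D_p(\rho_n)$ is finite, so \eqref{eq:onestep} applies to each iterate. Decreasing $c_p$ if necessary, we may assume $\tau\le\delta_0/2$. Theorem \ref{thm:PI}, Jensen's inequality and $1<s<2$ give
\[
\E\,\eta(\rho_n)\le(1-\delta_0/d)^{n/s}\le(1-\tau/d)^n.
\]
Therefore $A_n=\E\,\D_1(\rho_n)$ satisfies
\[
A_{n+1}\le(1-\tau/d)A_n+C_p\kappa\,(\tau/d)(1-\tau/d)^n.
\]
By induction, $A_n\le(A_0+2C_p\kappa\tau n/d)(1-\tau/d)^n$. Take $n=kd$ and use $te^{-t/2}\le1$. This proves the first claim with $\delta=\tau/4$. The other two follow from \eqref{eq:pinsker}, which also gives $A_0\le2Wd/(p-1)$.
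\end{proof}

The algorithm does not use $\alpha$, $p$, $W$ or $\varepsilon$. Since the KL divergence is nonincreasing, Markov's inequality turns the theorem into a bound that holds, with high probability over the directions, at iteration $k$ and at all later iterations. We close this subsection with two comparisons.
\begin{itemize}
\item In \cite{HOL}, a direction of variance $\varsigma^2$ is contracted by the factor $1-h/\varsigma^2$. The largest variance therefore sets the rate, although the theorem there is printed with the smallest. The resulting count is $\mathcal O(\kappa\log(d/\varepsilon))$. Theorem \ref{thm:main} keeps this count, with $d+\kappa$ in place of $d$, and drops the Gaussian and commutation assumptions.
\item The bound in \cite{HOL2} needs $\mathcal O(\varepsilon^{-1}\log(1/\varepsilon))$ iterations of BRWP to reach total variation $\varepsilon$. It assumes strong convexity and uniform bounds along the iteration, and its constants may depend on $d$. Theorem \ref{thm:main} is logarithmic in both $1/\varepsilon$ and $d$, and its hypotheses involve only $V$ and $\rho_0$.
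\end{itemize}

\subsection{Numerical Considerations}
The normalization integral is the main cost in \eqref{eq:oldkernel}. In \eqref{eq:newkernel} it equals $\mu e^{-V}$, and the two remaining integrals amount to the first-order linear equations \eqref{eq:odes}. However, the kernel smooths only along $\theta$. With finitely many particles, $\rho$ must therefore first be replaced by a density estimate. The next lemma shows that this replacement is consistent. Write $F[\rho]$ for the map computed from $\rho$ along a fixed direction.

\begin{lemma}\label{lem:cont}
If probability densities $\tilde\rho_j$ and $\bar\rho_j$ converge to $\rho$ in $L^1$, then $F[\tilde\rho_j]_\#\bar\rho_j\to F[\rho]_\#\rho$ in total variation.
\end{lemma}
\begin{proof}
Push-forwards contract total variation, so we may take $\bar\rho_j=\rho$. Along a subsequence of any subsequence, $\tilde\rho_j\to\rho$ in $L^1$ on almost every line. By dominated convergence, it suffices to treat one such line of positive mass.

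On compact sets, $m$ and $g$ are bounded by a constant times the mass of the input. For $m$ this follows from $K(x,y)\le\lambda(y)$, and for $g$ from \eqref{eq:loglip} and conservation of mass. Applying these bounds to $|\tilde\rho_j-\rho|$ shows that $m_j\to m$ and $g_j\to g$ locally uniformly. By Lemma \ref{lem:structure}, $F_j=F[\tilde\rho_j]\to F$ locally uniformly and $F_j'\to F'$ in $L^1_{\rm loc}$. The displacements are uniformly bounded, so for $\varphi\in C_c(\R)$,
\[
\|(F_j)_\#\rho-\varphi\|_1=\|\rho-(\varphi\circ F_j)F_j'\|_1\longrightarrow\|\rho-(\varphi\circ F)F'\|_1=\|F_\#\rho-\varphi\|_1.
\]
The last term can be made arbitrarily small.
\end{proof}

Fix the directions and take $n$ independent batches of $M$ particles from $\rho_0$. At step $j$, compute the map from a Gaussian kernel estimate of batch $j$, and apply it to all batches. Let the bandwidth $\beta_M$ satisfy $\beta_M\to0$ and $M\beta_M^d\to\infty$.

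Given the earlier maps, batch $j$ is an independent sample from the current law. The kernel estimate is $L^1$-consistent for every density \cite{Dev}. By a maximal coupling, its mean $L^1$ distance to $\rho_j$ changes by at most the $L^1$ change in the sampled law. Lemma \ref{lem:cont} and induction then show that the image of $\rho_0$ under the $n$ computed maps converges to $\rho_n$ in total variation, in probability, as $M\to\infty$. We do not bound the number of particles or the tensor train ranks needed for a given accuracy.

\section{Examples}\label{sec:ex}
We take $T=1/(100L)$ throughout this section.

\subsection{Gaussian Distributions}\

\noindent\textbf{Example 1.} Let $\Pi^*=\mathcal N(0,\Sigma)$ and $\Pi_0=\mathcal N(0,\Sigma_0)$ with $\frac14\Sigma\preceq\Sigma_0\preceq\frac94\Sigma$. This is the range of \cite[Theorem 4.3]{HOL}, without commutation. If $t_j^2$ are the eigenvalues of $\Sigma^{-1}\Sigma_0$, then
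\[
\int(\rho_0/\rho^*)^{3/2}\rho^*=\prod_{j=1}^d\Big(\frac{t_j(3-t_j^2)}2\Big)^{-1/2}\le(4/3)^d.
\]
Theorem \ref{thm:main} applies with $p=3/2$ and $W=1$, and gives $t_{\rm mix}=\mathcal O(\kappa\log((d+\kappa)/\varepsilon))$. Any other nondegenerate Gaussian start is covered by taking $p$ close to $1$ and a suitable $W$.

\smallskip
\noindent\textbf{Example 2.} Suppose in addition that the covariances commute, and let the directions cycle deterministically through a common eigenbasis. The map $F$ is unchanged when $\rho$ is multiplied by a constant. So $\Pi_k$ remains a product, and each factor follows the one-dimensional scheme. Each initial factor has $\D_{3/2}\le2/3$. Theorem \ref{thm:PI} and the additivity of the KL divergence give
\[
d_{TV}(\Pi_k,\Pi^*)\le\sqrt{4d/3}\;(1-\delta_0)^{k/2}.
\]
This is exactly the form of the bound in \cite{HOL}. The same argument applies to non-Gaussian product laws.

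\subsection{Log-Concave Posteriors and Gaussian Mixtures}\

\noindent\textbf{Example 3.} Let $\alpha I\preceq\nabla^2V\preceq LI$, as in Bayesian logistic regression with a Gaussian prior. Start from $\mathcal N(x_*,I/L)$, where $x_*$ minimizes $V$. Then $\rho_0/\rho^*\le\kappa^{d/2}$, so we may take $p=2$ and $W=1+\log\kappa$. This gives
\[
t_{\rm mix}=\mathcal O\big(\kappa(1+\log\kappa)\log(\kappa d/\varepsilon)\big).
\]

\noindent\textbf{Example 4.} Consider $\Pi^*=\frac12\mathcal N(a,I)+\frac12\mathcal N(-a,I)$, which is studied numerically in \cite{HOL}. After a rotation, it is the product of a one-dimensional mixture and a standard Gaussian. Hence \eqref{eq:ass} and (LSI) hold with constants depending only on $|a|$. The start $\mathcal N(0,I)$ has $\rho_0/\rho^*\le e^{|a|^2/2}$. Therefore $t_{\rm mix}=\mathcal O(\log(d/\varepsilon))$, with a constant depending only on $|a|$.

\section{Conclusion}
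We have shown that an explicit noise-free score step can be exactly unbiased and linearly convergent for all targets with a bounded Hessian and a Poincar\'e inequality. Under a log-Sobolev inequality, the number of iterations is logarithmic in the dimension, as in the Gaussian theorem of \cite{HOL}. The proof rests on a kernel whose score has a pointwise Jacobian identity, and on the fact that the local entropy cannot concentrate in steep directions.

The results concern D-BRWP, not the unmodified TT-BRWP. The $d$ steps of an iteration are sequential, and the absolute constants are far from optimized. Quantitative bounds for finitely many particles, control of tensor train ranks, and a version that updates all coordinates at once remain open.

\end{document}
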